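\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\DLN}{Datalog$^\neg$}
\newcommand{\dng}{{\sim}}
\newcommand{\HB}{\mathsf{HB}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\lfp}{\mathsf{lfp}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\ask}{\mathsf{ask}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\rej}{\mathsf{rej}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\NC}{\mathbf{NC}^1/\mathrm{poly}}

\title{On the Size of Boolean Networks\\ for the Regular Models of \DLN}
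\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regular models of a \DLN{} program are the minimal complete trap spaces of a Boolean network, that is, the most defined fixed points of its update formulas in Kleene's three-valued logic. For non-tight programs, the known construction goes through the least fixpoint transformation and can be exponentially large. In this paper we prove, with no complexity assumption, that an exponential blow-up is unavoidable. For some $\varepsilon>0$, we construct ground programs of size $N$ such that every network with at most $N^\varepsilon$ auxiliary variables needs update formulas of total size $2^{N^\varepsilon}$, if each regular model is to extend to a minimal complete trap space. The network is allowed to have further minimal complete trap spaces, in which case linear size suffices for stable models. The bound also holds for ordinary minimal trap spaces when the formulas are hazard-free, for instance unate. Extending it to ordinary trap spaces of arbitrary formulas would prove $\mathbf{P}\not\subseteq\NC$. Our main tool is an exponential lower bound for three-valued formulas that must be correct only on total inputs and on a family of pairwise disjoint sub-spaces.
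\end{abstract}

\noindent\textbf{Keywords:} Datalog, regular model, Boolean network, trap space, least fixpoint, succinctness, three-valued logic, lower bound

\section{Introduction}\label{sec:intro}

\emph{\DLN{}} programs and \emph{Boolean networks} both define each of finitely many atoms in terms of the others. The encoding of \citet{Inoue11} reads the completion of a program as a network, whose fixed points are then the supported models. Recently, \citet{TBSF25} carried this connection over to three-valued semantics. In particular, they identified the \emph{regular models} of a program \citep{YY94,ELS97} with the minimal \emph{trap spaces} of a network \citep{KBS15}, and used this to derive existence results and upper bounds on the number of models. The approach has since been extended to programs with function symbols \citep{TSFB26}.

The cost of this connection depends on tightness. For a tight program, the network has linear size. For a general program $P$, it is the network of the least fixpoint $\lfp(P)$ \citep{DK89}, which may have exponentially many rules. For stable models one can often avoid that step, since every stable model is a fixed point of the small network. This inclusion is how \citet{TBSF25} bound the number of stable models of non-tight programs. It fails for regular models. One may therefore ask whether some other small network captures the regular models of a non-tight program, or at least includes them among its minimal trap spaces.

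The closest earlier result is due to \citet{LR06}. They showed that, unless $\mathbf{P}\subseteq\NC$, the stable models of a program cannot always be described by a polynomial-size formula over the same atoms. That theorem is necessarily conditional. It also requires an exact description, because the completion always gives an inclusion.

In three-valued logic, unconditional lower bounds are known for \emph{hazard-free} computation \citep{IKLLMS19,IKS23}. The exponential ones come from monotone complexity, e.g., from \citet{RM99}, by evaluating a formula on many sub-spaces through one common state. This method does not apply to regular models, since no two of them share a state. A closer analogue is the monotone formula lower bound $n^{\Omega(\log k)}$ for multiplying $k\le\log\log n$ sub-permutation matrices of order $n$ \citep[see][Theorem 1.1]{Rossman24}, which is only slightly superpolynomial.

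In this paper, we answer the above question negatively for networks whose update functions are given by formulas. We obtain the following results.

\begin{itemize}
\item[(1)] \textbf{Unconditional Lower Bound.} There are a constant $c>0$ and programs $P_n$ of size $n^{O(1)}$ with the following property for large $n$. If a network has at most $cn$ auxiliary variables, and every regular model of $P_n$ extends to one of its minimal complete trap spaces, then its size is at least $2^{cn}$ (Theorem~\ref{thm:main}).

\item[(2)] \textbf{Consequences for Trap Spaces and Tight Programs.} With the same limit on auxiliary variables, size $2^{\Omega(n)}$ is needed for ordinary minimal trap spaces of networks with hazard-free formulas, and for regular models of tight programs (Corollary~\ref{cor:consequences}).

\item[(3)] \textbf{Hardness on Disjoint Sub-spaces.} We give a polynomial-time query procedure such that every formula that is true in Kleene's logic on its accepting leaves, and false on its rejected total inputs, has size $2^{\Omega(n)}$ (Theorem~\ref{thm:depth} and Corollary~\ref{cor:hard}).

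\item[(4)] \textbf{Limits of the Lower Bound.} Quadratically many auxiliary variables always give a network of quadratic size. For ordinary trap spaces of arbitrary formulas, without auxiliary variables, a superpolynomial lower bound for exact representation is equivalent to $\mathbf{P}\not\subseteq\NC$. These two facts follow easily from known ideas (Propositions~\ref{prop:upper} and~\ref{prop:barrier}).
\end{itemize}

\paragraph{Paper Structure.} Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:representation} states the representation problem and the upper bounds. Section~\ref{sec:query} proves the formula lower bound. Section~\ref{sec:lower} constructs the programs and proves the main theorem, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$. Formulas are built from variables, $0$, $1$, $\neg$, and binary $\wedge$ and $\vee$. The \emph{size} of a formula is its number of leaves. A formula is \emph{monotone} if it contains no $\neg$.

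\subsection{\DLN{} Programs}

All our programs are finite and ground. Thus the lower bound owes nothing to the cost of grounding. A rule has the form $p\gets p_1,\dots,p_m,\dng p_{m+1},\dots,\dng p_k$. We denote by $\HB_P$ the set of atoms of a program $P$, and by $|P|$ its number of atom occurrences. A program is \emph{negative} if all its positive bodies are empty. It is \emph{tight} if the arcs from positive body atoms to heads form no cycle \citep{Fages94}.

A \emph{three-valued interpretation} is a map $I\colon\HB_P\to\{0,1,\star\}$. It \emph{fixes} an atom $v$ if $I(v)\ne\star$. We write $I\le_s J$ if $I$ agrees with $J$ on all atoms fixed by $J$. Minimality of interpretations always refers to $\le_s$. The value $I(e)$ of a formula $e$ is computed in Kleene's logic: $\wedge$ and $\vee$ are the minimum and maximum for $0<\star<1$, and $\neg\star=\star$. By induction on $e$,
\begin{equation}\label{eq:mono}
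I\le_s J\ \text{ and }\ J(e)\neq\star\quad\Longrightarrow\quad I(e)=J(e).
\end{equation}

For $S\subseteq\HB_P$, the \emph{reduct} of $P$ by $S$ is obtained by deleting the rules that contain some $\dng p$ with $p\in S$, and then deleting the remaining negative literals \citep{GL88}. Let $F_P(S)$ be its least model. We use the following standard form of the definition of \citet{Prz90}.

\begin{definition}
Let $I$ be a three-valued interpretation with set of true atoms $T$ and set of non-false atoms $S$. Then $I$ is a \emph{stable partial model} of $P$ if $T=F_P(S)$ and $S=F_P(T)$. A \emph{regular model} is a minimal stable partial model, and a \emph{stable model} is a two-valued one.
\end{definition}

\subsection{Boolean Networks}

A \emph{Boolean network} (BN) $f$ consists of a finite set $\var_f$ of variables and a formula $f_v$ over $\var_f$ for each $v\in\var_f$. Its size $|f|$ is the total size of these formulas. A \emph{sub-space} is a map $m\colon\var_f\to\{0,1,\star\}$, and its \emph{states} are the two-valued maps $x\le_s m$. Two sub-spaces are \emph{consistent} if they share a state. Their \emph{overlap} then fixes the variables fixed by either of them, to the same values.

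\begin{definition}
A sub-space $m$ of a BN $f$ is
\begin{itemize}
\item a \emph{trap space} if $f_v$ equals $m(v)$ on all states of $m$, for every $v$ fixed by $m$;
\item \emph{closed} if $m(f_v)=m(v)$ for every $v$ fixed by $m$;
\item a \emph{complete trap space} if $m(f_v)=m(v)$ for every $v\in\var_f$.
\end{itemize}
\end{definition}

The first and third notions are those used by \citet{TBSF25}. The first depends only on the update functions, whereas the other two depend on the formulas.

A formula $e$ is \emph{hazard-free} if $m(e)\ne\star$ whenever $e$ is constant on the states of $m$. It is \emph{unate} if no variable occurs with both signs once negations are pushed to the leaves. Unate formulas are hazard-free, because their undefined literals can be made all false, or all true, by a single state.

\begin{lemma}\label{lem:closed}
Let $f$ be a BN. For every closed sub-space $m$, there is a complete trap space $m'\le_s m$. If all formulas of $f$ are hazard-free, then its minimal trap spaces are its minimal complete trap spaces.
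\end{lemma}
\begin{proof}
The operator $\Phi(m)(v)=m(f_v)$ is monotone by~\eqref{eq:mono}, and $m$ is closed iff $\Phi(m)\le_s m$. Iterating $\Phi$ from $m$ therefore reaches a fixed point $m'\le_s m$. Since complete trap spaces are closed, the two families have the same minimal elements. For hazard-free formulas, the closed sub-spaces are exactly the trap spaces.
\end{proof}

\begin{remark}
\citet[Theorem 3.2]{TBSF25} state the second assertion for all BNs, but a hypothesis is needed. For $f_a=b\vee\neg b$ and $f_b=\neg b$, the only complete trap space is $\star\star$, while the minimal trap space is $1\star$. The networks of negative programs are unate, so this does not affect their characterization of regular models through $\lfp(P)$.
\end{remark}

\section{Representing Regular Models by Boolean Networks}\label{sec:representation}

We distinguish an exact correspondence from a one-sided one. Our upper bounds concern the former, and our lower bound holds even for the latter.

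\begin{definition}
Let $P$ be a program and $f$ be a BN with $\HB_P\subseteq\var_f$. The variables outside $\HB_P$ are \emph{auxiliary}. We say that $f$ \emph{covers} $P$ if every regular model of $P$ is the restriction of a minimal complete trap space of $f$. We say that $f$ \emph{represents} $P$ if restriction is a bijection from the minimal complete trap spaces to the regular models.
\end{definition}

The \emph{encoded BN} of $P$ has variables $\HB_P$, and $f_v$ is the disjunction of the bodies of the rules with head $v$, where $\dng$ is read as $\neg$. It has size $O(|P|)$, and every stable model is one of its minimal complete trap spaces. The program $\lfp(P)$ is the negative program on the same atoms obtained by exhaustively unfolding positive body atoms.

\begin{theorem}[\citealp{TBSF25}, building on \citealp{AD95,IS12,DHW14}]\label{thm:known}
If $P$ is tight, then its encoded BN represents $P$. For every program $P$, the encoded BN of $\lfp(P)$ represents $P$ and computes the map $F_P$.
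\end{theorem}

\begin{example}\label{ex:loop}
Let $P=\{u\gets\dng u;\ z\gets u;\ z\gets z\}$. Its only regular model leaves both atoms undefined. The encoded BN has $f_u=\neg u$ and $f_z=u\vee z$, so $\{u=\star,z=1\}$ is a smaller complete trap space. Hence the encoded BN does not cover $P$.
\end{example}

With many auxiliary variables, the usual idea of recording derivation stages \citep[cf.][]{Janhunen06} gives a small network.

\begin{proposition}\label{prop:upper}
Every program of size $N$ is represented by a BN of size $2^{O(N)}$ without auxiliary variables, and by a BN of size $O(N^2)$ with at most $N^2$ auxiliary variables.
\end{proposition}
\begin{proof}
The first claim follows from Theorem~\ref{thm:known}, as $\lfp(P)$ has at most $N2^N$ distinct rules.

For the second, add variables $v_1,\dots,v_N$ for each atom $v$, and let $v_0$ stand for $0$. Obtain $f_{v_j}$ from the encoded formula of $v$ by replacing each positive body atom $w$ with $w_{j-1}$, and put $f_v=v_N$. An interpretation with true set $T$ and non-false set $S$ has a unique extension satisfying the equations of the auxiliary variables. In it, $v_j=1$ iff $v$ is derived within $j$ steps from the reduct by $S$. Likewise, $v_j\ne0$ iff $v$ is derived within $j$ steps from the reduct by $T$. The remaining equations thus say that $T=F_P(S)$ and $S=F_P(T)$. The extension is monotone by~\eqref{eq:mono}, so restriction is an order isomorphism from complete trap spaces to stable partial models.
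\end{proof}

The next observation explains why an unconditional bound has to use three-valued evaluation or restrict the formulas.

\begin{proposition}\label{prop:barrier}
The following are equivalent: (i) $\mathbf{P}\subseteq\NC$; (ii) every program $P$ has a BN of size $|P|^{O(1)}$ on $\HB_P$ whose minimal trap spaces are the regular models of $P$.
\end{proposition}
\begin{proof}
The map $F_P$ is computable in polynomial time, so under (i) it has polynomial-size formulas. Its minimal trap spaces are the regular models, by Theorem~\ref{thm:known} and Lemma~\ref{lem:closed} applied to the unate network of $\lfp(P)$. Under (ii), the models of $\bigwedge_v(v\leftrightarrow f_v)$ are the stable models of $P$. Then (i) follows from the theorem of \citet{LR06} recalled in Section~\ref{sec:intro}.
\end{proof}

\section{A Formula Lower Bound on Disjoint Sub-spaces}\label{sec:query}

Distinct regular models are inconsistent, and so are distinct leaves of a decision tree. In this section, we construct a decision tree whose accepting leaves no small formula can recognize. From now on, $n$ is sufficiently large.

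\subsection{Definitions}

A \emph{table} on a finite set of \emph{cells} is a partial map from cells to $\{0,1\}$. We identify it with its set of \emph{entries} $(c,b)$. We consider monotone formulas and circuits with one variable $[c=b]$ for each possible entry. Such a formula \emph{accepts} a table if it is true when exactly the entries of the table are set to true, and \emph{rejects} it otherwise.

This model captures truth in Kleene's logic. Given any formula over the cells, push its negations to the leaves, and replace $c$ by $[c=1]$ and $\neg c$ by $[c=0]$. The resulting monotone formula has the same size. It accepts exactly the tables on which the original formula has value $1$.

A \emph{query procedure} reads a fixed number of distinct cells, each determined by the previous answers, and then accepts or rejects. Its run on a table stops without a verdict if it queries an undefined cell. The run \emph{reaches} a cell if it queries it, whether or not the cell is defined. An \emph{accepting leaf} is the set of entries read by an accepting run.

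Let $k$ be the power of two with $n^9\le k<2n^9$, let $\mathbb{F}$ be the field with $k$ elements, and put $W=2n\log_2k$. Fix distinct $e_1,\dots,e_W\in\mathbb{F}$. A \emph{block} $b\in\{0,1\}^W$ encodes the coefficients of a polynomial $h_b$ over $\mathbb{F}$ of degree less than $2n$.

\begin{definition}
The procedure $\cT_n$ has cells $(j,i,\alpha)\in[n+1]\times[W]\times\mathbb{F}$. We call $j$ the \emph{layer}, $(j,i)$ the \emph{position}, and $\alpha$ the \emph{address} of the cell. Starting from $b_0=0^W$, for $j=1,\dots,n+1$ the procedure reads a block $b_j$, taking its $i$th bit from the cell $(j,i,h_{b_{j-1}}(e_i))$. It accepts iff $b_{n+1}=1^W$. We denote by $\cA$ the set of its accepting leaves, and by $\cB$ the set of total tables that it rejects.
\end{definition}

The leaves in $\cA$ correspond bijectively to the sequences $(b_1,\dots,b_n)$. For $a\in\cA$, the \emph{prefix} $a_{\le\ell}$ is the set of its entries in layers at most $\ell$. The \emph{density} of $A\subseteq\cA$ is $|A|/|\cA|$. By polynomial interpolation, we have the following property.

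\begin{itemize}
\item[$(*)$] Let $\ell\in[n]$, and choose $a\in\cA$ uniformly among the leaves with a given prefix $a_{\le\ell-1}$. Then its addresses at any $2n$ or fewer positions in layers greater than $\ell$ are independent and uniform.
\end{itemize}

The proof tracks how well small parts of a leaf extend to rejected tables. Below, $X$ is a uniformly random total table.

\begin{definition}
Let $B$ be a set of total tables. A leaf $a\in\cA$ is \emph{$(\ell,w,\delta)$-near} $B$ if every $E\subseteq a$ with $|E|\le w$ satisfies
\[
\Pr[X\in B\text{ and }E\subseteq X\mid a_{\le\ell}\subseteq X]\ \ge\ \delta .
\]
\end{definition}

\subsection{Splitting and Amplification}

Passing through a gate may halve the parameter $w$. We shall restore it by giving up one layer of the prefix. This alternation of loss and amplification follows the pattern of \citet{KW90} and \citet{GS95}. Their amplification steps halve the length of the instance, whereas ours costs a single layer.

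\begin{lemma}\label{lem:split}
If $a$ is $(\ell,2n,\delta)$-near $B_0\cup B_1$, then it is $(\ell,n,\delta/2)$-near $B_0$ or $(\ell,n,\delta/2)$-near $B_1$.
\end{lemma}
\begin{proof}
Otherwise, let $E_0$ and $E_1$ witness the two failures. The set $E_0\cup E_1$ has at most $2n$ entries. By the union bound, its probability for $B_0\cup B_1$ is less than $\delta$, a contradiction.
\end{proof}

The amplification uses three known devices: bounded independence \citep[as in][]{HR00}, fixing a maximal set of over-represented coordinates \citep{GLMWZ16}, and the following inequality, applied as in the quasi-sunflower lemma of \citet{Rossman14}.

\begin{theorem}[\citealp{Janson90}]\label{thm:janson}
Let $Y$ be a random subset of a finite set, with elements chosen independently. Let $(R_a)$ be a finite indexed family of non-empty subsets. Put $M=\sum_a\Pr[R_a\subseteq Y]$ and $\Delta=\sum\Pr[R_a\cup R_{a'}\subseteq Y]$, summed over all ordered pairs with $R_a\cap R_{a'}\ne\emptyset$, including $a=a'$. Then $Y$ contains no $R_a$ with probability at most $\exp(-M^2/\Delta)$.
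\end{theorem}

\begin{lemma}\label{lem:amplify}
Let $\ell\in[n]$ and $\delta\ge k^{-6n^2}$. Let $A\subseteq\cA$ have density at least $4^{-n}$, and suppose that every leaf in $A$ is $(\ell,n,\delta)$-near $B$. Then at least half of the leaves in $A$ are $(\ell-1,2n,\delta k^{-4n})$-near $B$.
\end{lemma}
\begin{proof}
Suppose that more than half fail. For each failing leaf $a$, choose $E(a)\subseteq a$ with $|E(a)|\le2n$ and
\begin{equation}\label{eq:witness}
\Pr[X\in B\text{ and }E(a)\subseteq X\mid a_{\le\ell-1}\subseteq X]<\delta k^{-4n}.
\end{equation}
We may assume that $E(a)$ has no entry in layers less than $\ell$.

\textbf{Step 1: a common shape.} The \emph{shape} of $E(a)$ is the set of positions and bits of its entries, with the addresses forgotten. There are at most $(2(n+1)W+1)^{2n}$ shapes. Since $W=O(n\log n)$,
\[
\tfrac12\,4^{-n}\,(2(n+1)W+1)^{-2n}\ \ge\ n^{-5n}.
\]
By averaging, there are a prefix $\pi$ of $\ell-1$ layers and a set $H$ of failing leaves with prefix $\pi$ and a common shape, such that $H$ contains at least a fraction $n^{-5n}$ of all leaves with prefix $\pi$. The prefix determines the addresses in layer $\ell$. Hence all $E(a)$ with $a\in H$ have the same part $E_\ell$ in that layer. Let $Q$ be the set of positions of the shape in layers greater than $\ell$.

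\textbf{Step 2: a small common part.} Choose an inclusion-maximal $Q_0\subseteq Q$ such that at least a fraction $n^{-4|Q_0|}$ of the leaves in $H$ share their addresses on $Q_0$. The empty set qualifies, so $Q_0$ exists. Let $H'$ be the set of leaves in $H$ having these addresses. By $(*)$,
\[
n^{-5n}\,n^{-4|Q_0|}\ \le\ k^{-|Q_0|}\ \le\ n^{-9|Q_0|},
\]
so $|Q_0|\le n$. Therefore $H'$ contains at least a fraction $n^{-9n}\ge k^{-n}$ of the leaves with prefix $\pi$. For $a\in H'$, write
\[
E(a)=E_\ell\cup K\cup R_a,
\]
where $K$ is the common part on $Q_0$, and $R_a$ is the part on $Q\setminus Q_0$. By maximality, for every non-empty $Q'\subseteq Q\setminus Q_0$, any given addresses on $Q'$ occur in less than a fraction $n^{-4|Q'|}$ of $H'$.

\textbf{Step 3: the common part is likely.} From here on, probabilities are conditioned on $\pi\subseteq X$. The leaves in $H'$ have at least $k^{-n}2^W$ different blocks $b_\ell$. Choose one leaf $a\in H'$ for each such block. The corresponding events $a_{\le\ell}\subseteq X$ are disjoint, have probability $2^{-W}$, and imply $E_\ell\subseteq X$. Each chosen leaf is $(\ell,n,\delta)$-near $B$ and contains $K$, where $|K|\le n$. Summing over the blocks gives
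\begin{equation}\label{eq:core}
\Pr[X\in B\text{ and }E_\ell\cup K\subseteq X]\ \ge\ \delta k^{-n}.
\end{equation}
If $Q_0=Q$, this already contradicts~\eqref{eq:witness}. So let $t=|Q\setminus Q_0|\ge1$.

\textbf{Step 4: some remainder is present.} The shape prescribes one bit for each position. Thus distinct entries occurring in the sets $R_a$ concern distinct cells, all in layers greater than $\ell$. They belong to $X$ independently, each with probability $1/2$. Apply Theorem~\ref{thm:janson} to $(R_a)_{a\in H'}$. We have $M=|H'|2^{-t}$. Grouping the pairs by the set $Q'$ of positions where $R_a$ and $R_{a'}$ agree, Step~2 gives
\[
\frac{\Delta}{M^2}\ \le\sum_{\emptyset\ne Q'\subseteq Q\setminus Q_0}\Big(\frac{2}{n^4}\Big)^{|Q'|}\ \le\ \Big(1+\frac{2}{n^4}\Big)^{2n}-1\ \le\ \frac{8}{n^3}.
\]
So $X$ contains no $R_a$ with probability at most $\exp(-n^3/8)$. This is at most $\delta k^{-n}/2$, because $\log(k^n/\delta)=O(n^2\log n)$.

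There are at most $k^{2n}$ distinct sets $R_a$. By~\eqref{eq:core}, some $a\in H'$ therefore satisfies
\[
\Pr[X\in B\text{ and }E(a)\subseteq X]\ \ge\ \tfrac12\,\delta k^{-3n}\ \ge\ \delta k^{-4n}.
\]
This contradicts~\eqref{eq:witness}.
\end{proof}

\subsection{Depth and Size}

\begin{theorem}\label{thm:depth}
Every monotone formula that accepts all of $\cA$ and rejects all of $\cB$ has depth greater than $n$.
\end{theorem}
\begin{proof}
Suppose that the depth is at most $n$, and put $\delta_h=k^{-n-5nh}$. We descend from the root. At depth $h$, we maintain a set $A\subseteq\cA$ accepted by the current sub-formula and a set $B\subseteq\cB$ rejected by it. The set $A$ has density at least $4^{-h}$, and all its leaves are $(n-h,2n,\delta_h)$-near $B$.

At the root, take $A=\cA$ and $B=\cB$. Let $E\subseteq a\in\cA$ with $|E|\le2n<W$. Some cell read by $a$ in layer $n+1$ does not occur in $E$. A total table that contains $a_{\le n}\cup E$ and has $0$ in this cell is rejected. The required probability is thus at least $2^{-2n-1}\ge\delta_0$.

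Now consider a gate at depth $h<n$. \textbf{Case 1}: it is a disjunction. We move to a child that accepts at least half of $A$, and keep those leaves and the same $B$. \textbf{Case 2}: it is a conjunction. Then $B=B_0\cup B_1$, where $B_i$ is rejected by child $i$. By Lemma~\ref{lem:split}, for some $i$ at least half of $A$ is $(n-h,n,\delta_h/2)$-near $B_i$. We move to that child, and keep those leaves and $B_i$.

In both cases Lemma~\ref{lem:amplify} applies with $\ell=n-h$ and $\delta=\delta_h/2$. Since $\delta_hk^{-4n}/2\ge\delta_{h+1}$, it restores the invariant at depth $h+1$.

The descent ends at a constant or a variable. The invariant makes $A$ and $B$ non-empty, so it ends at a variable $[c=b]$. Any $a\in A$ contains $(c,b)$. Nearness with $E=\{(c,b)\}$ yields a table in $B$ that also contains $(c,b)$, and this table is accepted. This is a contradiction.
\end{proof}

To handle auxiliary variables, we need a distributional version. It follows by the standard combination of minimax and majority voting \citep[cf.][]{Imp95}, from two classical results.

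\begin{theorem}[\citealp{Wegener83,Valiant84}]\label{thm:balance}
Every monotone formula of size $s$ has an equivalent monotone formula of depth $O(\log s)$. The majority of $s$ bits has a monotone formula of depth $O(\log s)$.
\end{theorem}

A formula is \emph{correct} on $\sigma\in\cA\cup\cB$ if it accepts $\sigma$ exactly when $\sigma\in\cA$.

\begin{corollary}\label{cor:hard}
There is a constant $\gamma\in(0,1]$ such that, for all large $n$, some distribution $\mu$ on $\cA\cup\cB$ has the following property. Every monotone formula of size at most $2^{\gamma n}$ is correct with $\mu$-probability at most $2/3$.
\end{corollary}
\begin{proof}
Suppose that no such $\mu$ exists. By the minimax theorem, some random formula of size at most $2^{\gamma n}$ is correct on each fixed $\sigma$ with probability at least $2/3$. We have $\log|\cA\cup\cB|=n^{O(1)}$. By Hoeffding's inequality and the union bound, the majority of some $n^{O(1)}$ such formulas is correct on all of $\cA\cup\cB$. By Theorem~\ref{thm:balance}, it has a monotone formula of depth $O(\gamma n+\log n)$, with a constant independent of $\gamma$. For small $\gamma$, this contradicts Theorem~\ref{thm:depth}.
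\end{proof}

\section{Lower Bounds for Regular Models}\label{sec:lower}

We now turn the tables in $\cA\cup\cB$ into regular models. One copy of $\cT_n$ would not withstand auxiliary variables, since a single variable could record its verdict. We therefore use many copies, and a controller that decides which of them are visited.

\subsection{The Programs}

\begin{lemma}\label{lem:circuit}
Consider a query procedure with $n^{O(1)}$ cells, whose next query and verdict are computable in polynomial time. One can construct in polynomial time a monotone circuit with gates $\ask(c)$ for every cell $c$, $\acc$ and $\rej$. On every table, these gates are true exactly when the run reaches $c$, accepts, and rejects, respectively.
\end{lemma}
\begin{proof}
By induction on $t$, we build gates $A_t^b$ that are true iff the $t$th query is made and answered by $b$. The conjunction $\bigwedge_{t'<t}(A_{t'}^0\vee A_{t'}^1)$ says that all earlier queries were answered. When it holds, $A_{t'}^1$ and $A_{t'}^0$ are the earlier answers and their negations. By De Morgan's laws, any polynomial-time predicate of the answers is then given by a polynomial-size monotone circuit in these gates. Combining this with the conjunction gives a gate $q_{t,c}$ that is true iff the $t$th query is made to $c$. Put $A_t^b=\bigvee_c(q_{t,c}\wedge[c=b])$ and $\ask(c)=\bigvee_tq_{t,c}$. The gates $\acc$ and $\rej$ are built like $q_{t,c}$, after the last step.
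\end{proof}

Let $r=12n$, and let $p$ be the power of two with $3r\le p<6r$. For each \emph{level} $j\in[r]$ and \emph{address} $\alpha\in\mathbb{Z}_p$, we introduce
\begin{itemize}
\item a \emph{box} $(j,\alpha)$, with its own copy of the cells of $\cT_n$;
\item two \emph{registers} $(j,\alpha,0)$ and $(j,\alpha,1)$, each with $r\log_2p$ cells that encode a vector in $\mathbb{Z}_p^r$.
\end{itemize}
Let $V$ be the set of all cells of boxes and registers.

The \emph{controller} is a query procedure that reads register cells and treats each box as a single cell. For $j=1,\dots,r$, it computes
\begin{equation}\label{eq:address}
\alpha_j=\sum_{i<j}s_i(j)\ \in\mathbb{Z}_p,
\end{equation}
queries the box $(j,\alpha_j)$ to get a bit $o_j$, and reads a vector $s_j$ from the register $(j,\alpha_j,o_j)$. Its verdict plays no role. Let $C$ and $C'$ be the circuits of Lemma~\ref{lem:circuit} for $\cT_n$ and for the controller.

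\begin{definition}
The program $P_n$ has an atom $u$, atoms $x_{c,0},x_{c,1}$ for each $c\in V$, and the following \emph{gate atoms}: $y^G_g$ and $z^G_g$ for each box $G$ and gate $g$ of $C$, and $w_g$ for each gate $g$ of $C'$. Its rules are as follows.
\begin{itemize}
\item \emph{Gate rules.} The atoms $y^G$ and the atoms $z^G$ each simulate $C$ on the cells of $G$, and the atoms $w$ simulate $C'$. A conjunction gate has one rule whose body lists its inputs, and a disjunction gate has one rule per input. Constants are empty conjunctions or disjunctions. An input $[c=b]$ with $c\in V$ is written $\dng x_{c,1-b}$. The inputs $[G=0]$ and $[G=1]$ of $C'$ are written $y^G_{\rej}$ and $z^G_{\acc}$.
\item \emph{Loop rules.} For each box $G$ and gate $g$ of $C$,
\[
y^G_g\gets y^G_{\rej},\qquad z^G_g\gets z^G_{\acc}.
\]
\item \emph{Choice rules.} For $b\in\{0,1\}$,
\begin{align*}
x_{c,b}&\gets w_{\ask(G)},\ y^G_{\ask(c)},\ \dng x_{c,1-b}&&\text{if $c$ is a cell of the box $G$,}\\
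x_{c,b}&\gets w_{\ask(c)},\ \dng x_{c,1-b}&&\text{if $c$ is a register cell.}
\end{align*}
The positive body atoms of these rules are the \emph{guards} of $c$.
\item \emph{Undefinedness rules.} The rule $u\gets\dng u$, and $v\gets u$ for each gate atom $v$.
\end{itemize}
\end{definition}

The program $P_n$ can be constructed in time $n^{O(1)}$, and it would be tight without the loop rules. In the spirit of \citet{LR06}, these rules hide a computation by making all its gate atoms true. The atoms $z^G$ play the role of $z$ in Example~\ref{ex:loop}.

\subsection{Regular Models}

Let $\rho$ be a table on $V$. We denote by $\cl(\rho)$ the least set of gate atoms closed under the gate and loop rules, where $\dng x_{c,1-b}$ is read as true iff $(c,b)\in\rho$. This set grows with $\rho$.

If $\cT_n$ rejects the content of a box $G$, then $\cl(\rho)$ contains all atoms $y^G_g$. Otherwise it contains just those of the true gates. The same holds for the atoms $z^G_g$, with acceptance in place of rejection. In particular, $y^G_{\rej}\in\cl(\rho)$ iff the content is rejected, and $z^G_{\acc}\in\cl(\rho)$ iff it is accepted. The controller thus runs on a table in which each box holds its verdict, if it has one.

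We call $\rho$ \emph{guarded} if $\cl(\rho)$ contains the guards of every cell in its domain. Let $I_\rho$ be the interpretation with true set and non-false set
\[
T_\rho=\cl(\rho)\cup\{x_{c,b}:(c,b)\in\rho\},\qquad
S_\rho=\HB_{P_n}\setminus\{x_{c,1-b}:(c,b)\in\rho\}.
\]
Note that $u$ is undefined, that no gate atom is false, and that $I_{\rho'}\le_sI_\rho$ iff $\rho\subseteq\rho'$.

\begin{lemma}\label{lem:partial}
The stable partial models of $P_n$ are the interpretations $I_\rho$ with $\rho$ guarded.
\end{lemma}
\begin{proof}
Write $F=F_{P_n}$. If $u\notin T$, then the reduct by $T$ derives $u$ and hence all gate atoms. Therefore
\begin{equation}\label{eq:FT}
F(T)=\HB_{P_n}\setminus\{x_{c,1-b}:x_{c,b}\in T\}.
\end{equation}
For every table $\rho$, the reduct by $S_\rho$ does not derive $u$, so
\begin{equation}\label{eq:FS}
F(S_\rho)=\cl(\rho)\cup\{x_{c,b}:(c,b)\in\rho\text{ and the guards of $c$ are in }\cl(\rho)\}.
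\end{equation}
If $\rho$ is guarded, these equations give $F(T_\rho)=S_\rho$ and $F(S_\rho)=T_\rho$.

Conversely, let $T\subseteq S$ be the two sets of a stable partial model. The only rule for $u$ forces $u\in S\setminus T$. Put $\rho=\{(c,b):x_{c,b}\in T\}$. By~\eqref{eq:FT} and $T\subseteq S=F(T)$, the set $\rho$ is a table and $S=S_\rho$. By~\eqref{eq:FS} and $T=F(S)$, it is guarded and $T=T_\rho$.
\end{proof}

\begin{definition}
A \emph{history} is a sequence $\omega=(\sigma_j,s_j)_{j\in[r]}$ with $\sigma_j\in\cA\cup\cB$ and $s_j\in\mathbb{Z}_p^r$. Its addresses $\alpha_j$ are given by~\eqref{eq:address}. Put $o_j=1$ if $\sigma_j\in\cA$, and $o_j=0$ otherwise. The table $\rho_\omega$ holds $\sigma_j$ in the box $(j,\alpha_j)$ and $s_j$ in the register $(j,\alpha_j,o_j)$ for each $j$, and is undefined elsewhere. We write $I_\omega$ for $I_{\rho_\omega}$.
\end{definition}

\begin{lemma}\label{lem:regular}
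For every history $\omega$, the interpretation $I_\omega$ is a regular model of $P_n$.
\end{lemma}
\begin{proof}
On $\rho_\omega$, the controller completes its run and reaches exactly the boxes and registers filled by $\omega$. If $\sigma_j\in\cA$, then all cells in the domain of $\sigma_j$ are reached by $\cT_n$. If $\sigma_j\in\cB$, then all $y$-atoms of its box are derived. Hence $\rho_\omega$ is guarded.

Extending $\rho_\omega$ changes neither the completed runs in the filled boxes nor the run of the controller. Consider a cell outside the domain of $\rho_\omega$. Either it lies in a box or register that the controller does not reach, or it is an unreached cell of an accepted box. In both cases one of its guards is missing in every extension. So $\rho_\omega$ is a maximal guarded table, and Lemma~\ref{lem:partial} concludes the proof.
\end{proof}

\subsection{Auxiliary Variables}

Choose a random history by drawing each $\sigma_j$ from the distribution $\mu$ of Corollary~\ref{cor:hard} and each $s_j$ uniformly, all independently. Auxiliary variables divide the histories into classes. We show that in any large class, some level remains almost unconstrained.

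For $J\subseteq[r]$, a \emph{$J$-cylinder} is an event of positive probability defined by prescribing $(\alpha_j,\sigma_j,s_j)$ for all $j\in J$.

\begin{lemma}\label{lem:cylinder}
Let $\cC$ be a set of histories with $\Pr[\cC]\ge3^{-n}$. There are a set $J\subsetneq[r]$ and a $J$-cylinder $\Omega$ such that $d=\Pr[\cC\mid\Omega]\ge\Pr[\cC]$ and the following holds. Let $i$ be the least level outside $J$. Call $\sigma$ \emph{good} if $\mu(\sigma)>0$ and $\Pr[\cC\mid\Omega,\sigma_i=\sigma]\ge d/2$. Then
\begin{itemize}
\item[(i)] the good tables have $\mu$-measure at least $5/6$;
\item[(ii)] for every good $\sigma$ and all addresses $(\beta_j)_{j\notin J\cup\{i\}}$, some history in $\cC\cap\Omega$ has $\sigma_i=\sigma$ and $\alpha_j\ne\beta_j$ for all $j\notin J\cup\{i\}$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose $J$ and $\Omega$ to maximize $1.1^{-|J|}\Pr[\cC\mid\Omega]$. Comparison with $J=\emptyset$ gives $d\ge1.1^{|J|}\Pr[\cC]$. As $d\le1$ and $1.1^{12}>3$, we get $|J|<12n=r$.

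The event $\Omega$ does not involve $\sigma_i$, so $\sigma_i$ has distribution $\mu$ given $\Omega$. Up to null sets, $\Omega\cap\{\sigma_i=\sigma\}$ is a disjoint union of $(J\cup\{i\})$-cylinders. By maximality, $\Pr[\cC\mid\Omega,\sigma_i=\sigma]\le1.1\,d$. If $\theta$ is the measure of the good tables, then $1\le1.1\,\theta+(1-\theta)/2$. This proves (i).

Let $j\notin J\cup\{i\}$, so that $j>i$. The coordinate $s_i(j)$ occurs in $\alpha_j$ and in none of the conditions defining $\Omega$. Hence $\alpha_j$ is uniform given $\Omega$ and $\sigma_i=\sigma$. Adding the condition $\alpha_j=\beta_j$ gives a disjoint union of $(J\cup\{i,j\})$-cylinders. By maximality again,
\[
\Pr[\cC\text{ and }\alpha_j=\beta_j\mid\Omega,\sigma_i=\sigma]\ \le\ 1.21\,d/p.
\]
The sum over $j$ is at most $1.21\,d/3<d/2$, which proves (ii).
\end{proof}

\subsection{Size of Covering Networks}

\begin{theorem}[\textbf{main result}]\label{thm:main}
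There is a constant $c>0$ such that, for all large $n$, every BN that covers $P_n$ and has at most $cn$ auxiliary variables has size at least $2^{cn}$.
\end{theorem}
\begin{proof}
Let $f$ cover $P_n$ with $q\le n$ auxiliary variables. By Lemma~\ref{lem:regular}, for each history $\omega$ we can choose a minimal complete trap space $m_\omega$ extending $I_\omega$. Let $\lambda$ be a most likely restriction of $m_\omega$ to the auxiliary variables. The set $\cC$ of histories with this restriction has probability at least $3^{-q}$. Take $J$, $\Omega$, $i$ and $d\ge3^{-q}$ from Lemma~\ref{lem:cylinder}.

All levels before $i$ lie in $J$, so all histories in $\Omega$ use the same box $G$ at level $i$. We call the atoms $y^G_g$ and the $x$-atoms of the cells of $G$ \emph{local}. Let $U$ be the set of all other variables of $f$. Note that $U$ contains the atoms $z^G_g$.

A \emph{context} $L$ is a history in $\Omega$ with $\sigma_i$ left out, and $L[\sigma]$ denotes its completion by $\sigma_i=\sigma$. For every $a\in\cA$, the interpretation $I_{L[a]}$ makes all atoms $z^G_g$ true, and the controller sees the verdict $1$ in $G$. Thus its non-local part does not depend on $a$. Together with $\lambda$, this part defines a map $e_L\colon U\to\{0,1,\star\}$.

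For a table $\sigma$ on the cells of $G$, let $m_L(\sigma)$ be the following sub-space. It equals $e_L$ on $U$ and makes all atoms $y^G_g$ true. It has $x_{c,b}=1$ and $x_{c,1-b}=0$ for each $(c,b)\in\sigma$, and leaves the other local atoms undefined. Consider the condition
\begin{equation}\label{eq:test}
m_L(\sigma)(f_v)=e_L(v)\quad\text{for every $v\in U$ fixed by $e_L$.}
\end{equation}
It says that a conjunction of formulas $f_v$ and $\neg f_v$ has Kleene value $1$. Push the negations in this conjunction to the leaves. For each cell $c$ of $G$, replace the literals $x_{c,b}$ and $\neg x_{c,1-b}$ by $[c=b]$. Every other literal has a value independent of $\sigma$; replace it by $1$ if this value is $1$, and by $0$ otherwise. We obtain a monotone formula $\varphi_L$ of size at most $|f|$ that accepts $\sigma$ iff~\eqref{eq:test} holds.

\textbf{Claim 1:} \emph{if $a\in\cA$ and $L[a]\in\cC$, then $\varphi_L$ accepts $a$.}

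The sub-space $m_L(a)$ arises from $m_{L[a]}$ by changing some atoms $y^G_g$ from $\star$ to $1$. As $m_{L[a]}$ is a complete trap space, \eqref{eq:test} follows from~\eqref{eq:mono}.

\textbf{Claim 2:} \emph{if $X\in\cB$ is good, then $\varphi_L$ rejects $X$, for every context $L$.}

By Lemma~\ref{lem:cylinder}(ii), some $\omega\in\cC\cap\Omega$ has $\sigma_i=X$ and an address different from that of $L$ at each level outside $J\cup\{i\}$. We check that $m_\omega$ and $m_L(X)$ are consistent.

They agree on $u$ and on the auxiliary variables. They agree on the local atoms, because $X$ is rejected and so $I_\omega$ makes all $y^G_g$ true. Neither makes a gate atom false. For the remaining $x$-atoms, there are three cases. At a level in $J$, the two fill the same box and register with the same contents. At level $i$, they fill different registers, namely $(i,\alpha_i,0)$ and $(i,\alpha_i,1)$. At any other level, they fill different boxes and different registers.

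Let $m$ be their overlap. Then $m<_sm_\omega$, since $z^G_{\acc}$ is true in $e_L$ and undefined in $m_\omega$. Every variable $v$ fixed by $m$ is fixed by $m_\omega$ or by $e_L$. In the first case, $m(f_v)=m(v)$ by~\eqref{eq:mono}. If $\varphi_L$ accepted $X$, the same would hold in the second case, by~\eqref{eq:test} and~\eqref{eq:mono}. Then $m$ would be closed, and Lemma~\ref{lem:closed} would give a complete trap space strictly below $m_\omega$. This contradicts the minimality of $m_\omega$ and proves the claim.

Now draw $t=\lceil8/d\rceil$ contexts independently from their distribution given $\Omega$, and let $\psi$ be the disjunction of their formulas. By Claim~2, $\psi$ rejects every good table in $\cB$. Given $\Omega$, the context is independent of $\sigma_i$. By Claim~1, each good $a\in\cA$ is therefore rejected with probability at most $(1-d/2)^t\le e^{-4}$. Hence, for some choice of the contexts, $\psi$ is correct with $\mu$-probability at least $5/6-e^{-4}>2/3$.

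The size of $\psi$ is at most $t|f|\le9\cdot3^q|f|$. Corollary~\ref{cor:hard} gives
\[
|f|\ \ge\ \frac{2^{\gamma n}}{9\cdot3^q},
\]
and the theorem follows with $c=\gamma/4$.
\end{proof}

Since $N=|P_n|$ is polynomial in $n$, there is $\varepsilon>0$ with $N^\varepsilon\le cn$ for large $n$. This gives the form of the theorem stated in the abstract. The bound also transfers to the other correspondences studied by \citet{TBSF25}, who call the trap spaces of $F_P$ the \emph{stable trap spaces} of $P$.

\begin{corollary}\label{cor:consequences}
Each of the following objects has size $2^{\Omega(n)}$:
\begin{itemize}
\item[(i)] a BN with hazard-free (e.g., unate) formulas and at most $cn$ auxiliary variables, in which every regular model of $P_n$ extends to a minimal trap space;
\item[(ii)] a tight program with at most $cn$ new atoms, in which every regular model of $P_n$ extends to a regular model;
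\item[(iii)] a BN on $\HB_{P_n}$ whose complete trap spaces are the stable partial models of $P_n$;
\item[(iv)] a BN on $\HB_{P_n}$ with hazard-free formulas whose trap spaces are the stable trap spaces of $P_n$.
\end{itemize}
\end{corollary}
\begin{proof}
The BN in (i) covers $P_n$ by Lemma~\ref{lem:closed}. The encoded BN of the program in (ii) has linear size, and covers $P_n$ by Theorem~\ref{thm:known}. The BN in (iii) covers $P_n$ by the definition of regular models. Finally, (iv) is a case of (i), because the minimal trap spaces of $F_{P_n}$ are the regular models.
\end{proof}

\subsection{Discussion}

Table~\ref{tab:summary} compares the bounds. A stable model is a single state, so a network only has to keep it fixed. A regular model must also be minimal, so the network has to prevent every refinement of it from sustaining itself. Claim~2 uses exactly this second requirement, which is why additional trap spaces elsewhere do not help.

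\begin{table}[ht]
\centering
\caption{Worst-case size of a BN in which the given models of a program of size $N$ extend to minimal complete trap spaces. The new bound is in bold.}
\label{tab:summary}
\begin{tabular}{llll}
\toprule
Models & Programs & Auxiliary variables & Size\\
\midrule
stable & all & none & $O(N)$\\
regular & tight & none & $O(N)$\\
regular & all & none & $2^{O(N)}$\\
\textbf{regular} & \textbf{all} & \textbf{at most} $\boldsymbol{N^\varepsilon}$ & \textbf{at least} $\boldsymbol{2^{N^\varepsilon}}$\\
regular & all & at most $N^2$ & $O(N^2)$\\
\bottomrule
\end{tabular}
\end{table}

The restrictions of Theorem~\ref{thm:main} cannot simply be dropped. By Proposition~\ref{prop:upper}, some limit on auxiliary variables is necessary, and the number needed for polynomial size is $N^{\Theta(1)}$. Formulas cannot be replaced by circuits, since the auxiliary variables of that proposition can serve as internal gates. Removing hazard-freeness from Corollary~\ref{cor:consequences}(i) would prove $\mathbf{P}\not\subseteq\NC$, by Proposition~\ref{prop:barrier}.

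\section{Conclusion}\label{sec:conclusion}

We have shown that the exponential cost of the least fixpoint transformation is inherent in the correspondence between regular models and minimal complete trap spaces. For networks given by formulas, it persists when spurious trap spaces and a small polynomial number of auxiliary variables are allowed. The same holds for ordinary minimal trap spaces when the formulas are hazard-free. Unlike the corresponding theorem for stable models, these results need no complexity assumption.

We have not optimized the exponent $\varepsilon$, and our value is small. It remains open how close the lower bound can come to the upper bound $2^{O(N)}$, and how many auxiliary variables, between $N^\varepsilon$ and $N^2$, are needed to reach polynomial size.

\begin{thebibliography}{99}

\bibitem[Aravindan and Dung(1995)]{AD95}
C.~Aravindan and P.~M. Dung. On the correctness of unfold/fold transformation of normal and extended logic programs. \emph{J. Logic Programming} 24, 1995.

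\bibitem[Dietz et~al.(2014)]{DHW14}
E.-A. Dietz, S.~H\"olldobler and C.~Wernhard. Modeling the suppression task under weak completion and well-founded semantics. \emph{J. Applied Non-Classical Logics} 24, 2014.

\bibitem[Dung and Kanchanasut(1989)]{DK89}
P.~M. Dung and K.~Kanchanasut. A fixpoint approach to declarative semantics of logic programs. In \emph{Proc. NACLP}, 1989.

\bibitem[Eiter et~al.(1997)]{ELS97}
T.~Eiter, N.~Leone and D.~Sacc\`a. On the partial semantics for disjunctive deductive databases. \emph{Ann. Math. Artif. Intell.} 19, 1997.

\bibitem[Fages(1994)]{Fages94}
F.~Fages. Consistency of Clark's completion and existence of stable models. \emph{Methods of Logic in Computer Science} 1, 1994.

\bibitem[Gelfond and Lifschitz(1988)]{GL88}
M.~Gelfond and V.~Lifschitz. The stable model semantics for logic programming. In \emph{Proc. ICLP/SLP}, 1988.

\bibitem[G\"o\"os et~al.(2016)]{GLMWZ16}
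M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson and D.~Zuckerman. Rectangles are nonnegative juntas. \emph{SIAM J. Comput.} 45, 2016.

\bibitem[Grigni and Sipser(1995)]{GS95}
M.~Grigni and M.~Sipser. Monotone separation of logarithmic space from logarithmic depth. \emph{J. Comput. Syst. Sci.} 50, 1995.

\bibitem[Harnik and Raz(2000)]{HR00}
D.~Harnik and R.~Raz. Higher lower bounds on monotone size. In \emph{Proc. STOC}, 2000.

\bibitem[Ikenmeyer et~al.(2019)]{IKLLMS19}
C.~Ikenmeyer, B.~Komarath, C.~Lenzen, V.~Lysikov, A.~Mokhov and K.~Sreenivasaiah. On the complexity of hazard-free circuits. \emph{J. ACM} 66, 2019.

\bibitem[Ikenmeyer et~al.(2023)]{IKS23}
C.~Ikenmeyer, B.~Komarath and N.~Saurabh. Karchmer--Wigderson games for hazard-free computation. In \emph{Proc. ITCS}, 2023. arXiv:2107.05128.

\bibitem[Impagliazzo(1995)]{Imp95}
R.~Impagliazzo. Hard-core distributions for somewhat hard problems. In \emph{Proc. FOCS}, 1995.

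\bibitem[Inoue(2011)]{Inoue11}
K.~Inoue. Logic programming for Boolean networks. In \emph{Proc. IJCAI}, 2011.

\bibitem[Inoue and Sakama(2012)]{IS12}
K.~Inoue and C.~Sakama. Oscillating behavior of logic programs. In \emph{Correct Reasoning}, LNCS 7265, 2012.

\bibitem[Janhunen(2006)]{Janhunen06}
T.~Janhunen. Some (in)translatability results for normal logic programs and propositional theories. \emph{J. Applied Non-Classical Logics} 16, 2006.

\bibitem[Janson(1990)]{Janson90}
S.~Janson. Poisson approximation for large deviations. \emph{Random Structures \& Algorithms} 1, 1990.

\bibitem[Karchmer and Wigderson(1990)]{KW90}
M.~Karchmer and A.~Wigderson. Monotone circuits for connectivity require super-logarithmic depth. \emph{SIAM J. Discrete Math.} 3, 1990.

\bibitem[Klarner et~al.(2015)]{KBS15}
H.~Klarner, A.~Bockmayr and H.~Siebert. Computing maximal and minimal trap spaces of Boolean networks. \emph{Natural Computing} 14, 2015.

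\bibitem[Lifschitz and Razborov(2006)]{LR06}
V.~Lifschitz and A.~Razborov. Why are there so many loop formulas? \emph{ACM Trans. Comput. Logic} 7, 2006.

\bibitem[Przymusinski(1990)]{Prz90}
T.~C. Przymusinski. The well-founded semantics coincides with the three-valued stable semantics. \emph{Fundamenta Informaticae} 13, 1990.

\bibitem[Raz and McKenzie(1999)]{RM99}
R.~Raz and P.~McKenzie. Separation of the monotone NC hierarchy. \emph{Combinatorica} 19, 1999.

\bibitem[Rossman(2014)]{Rossman14}
B.~Rossman. The monotone complexity of $k$-clique on random graphs. \emph{SIAM J. Comput.} 43, 2014.

\bibitem[Rossman(2024)]{Rossman24}
B.~Rossman. Formula size-depth tradeoffs for iterated sub-permutation matrix multiplication. arXiv:2406.16015, 2024.

\bibitem[Trinh et~al.(2025)]{TBSF25}
V.-G. Trinh, B.~Benhamou, S.~Soliman and F.~Fages. On the Boolean network theory of Datalog$^\neg$. arXiv:2504.15417, 2025.

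\bibitem[Trinh et~al.(2026)]{TSFB26}
V.-G. Trinh, S.~Soliman, F.~Fages and B.~Benhamou. On the trap space semantics of normal logic programs. arXiv:2601.03842, 2026.

\bibitem[Valiant(1984)]{Valiant84}
L.~G. Valiant. Short monotone formulae for the majority function. \emph{J. Algorithms} 5, 1984.

\bibitem[Wegener(1983)]{Wegener83}
I.~Wegener. Relating monotone formula size and monotone depth of Boolean functions. \emph{Inform. Process. Lett.} 16, 1983.

\bibitem[You and Yuan(1994)]{YY94}
J.-H. You and L.-Y. Yuan. A three-valued semantics for deductive databases and logic programs. \emph{J. Comput. Syst. Sci.} 49, 1994.

\end{thebibliography}
\end{document}
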